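# Algebraic Independence and Blind Identifiability of Generic Discrete-Time Networked Multi-Virus SIR Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what one noise-free scalar time series reveals about the discrete-time networked competitive multi-virus SIR model. We assume that each infection matrix is irreducible with nonzero principal minors, and that the viruses differ in one explicit ratio at one node. First, we show that every nonconstant rational output makes the model locally observable outside a hypersurface. Second, we prove a dichotomy for *regular* trajectories, namely those that satisfy no polynomial equation; almost all trajectories are regular. Among finitely many regular epidemics, on possibly different networks, either two are copies of each other up to relabeling, units and delay, or all are algebraically independent. The independence holds even over trends, seasonal terms and other signals generated by invertible rational recursions. Third, we consider one output that mixes distinct regular epidemics and such signals through an unknown rational function depending on each epidemic. It determines the number of epidemics, their networks, their numbers of viruses, their rates and, after finitely many steps, their states, up to the same symmetries. Uniqueness holds among the nonredundant explanations that satisfy our assumptions and are either regular or of no larger dimension.

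## I. Introduction

Surveillance data seldom report the level of one virus in one place. Variants of a pathogen cause the same symptoms, unrelated pathogens contribute to the same counts, and reporting changes with the season and the day of the week. The contact network is rarely known, and the number of circulating variants may be unknown too.

Zhang, Gracy, Başar and Paré [1] introduced a networked SIR model of competing viruses and asked whether the viruses can be told apart from aggregated symptom counts. They proved that they can when every node is measured, the rates are known, the healing rates at each node are distinct, and no susceptible individuals remain. They left positive susceptible levels open.

We treat that question together with a much larger one. Only one scalar is measured, and it may mix several unrelated epidemics. The networks, the rates, the numbers of viruses and the observation map are all unknown. The answer rests on a classification of all algebraic relations between regular trajectories of nondegenerate models, as defined in Section II.

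Earlier work recovers epidemic rates and networks from measurements at all nodes [2]–[4]; see [5] for a survey of compartmental models. Loman, Browning and Baker [6] allow an unknown observation map, and treat the single-population SIR model observed through a monotone function of the infection level. Delay-embedding theorems require a generic output [7], [8] or generically perturbed dynamics [9], and recover the state only up to a change of coordinates.

Algebraic independence has been established for solutions of the planar Lotka–Volterra system [10], and the relations between orbits of polynomials in one variable are classified in [11]. We follow the broad plan of that literature, which first reduces arbitrary relations to relations between pairs and then classifies the latter. Our one deep external input is a theorem of Chatzidakis and Hrushovski [12]. We know of no earlier classification of this kind for network epidemic models of arbitrary size.

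### A. Paper Contributions

For models satisfying Assumptions 1–3, we prove the following.

1. Every nonconstant rational output gives local observability outside a hypersurface, even if all healing rates coincide; see Theorem 1.
2. Regular epidemics, no two of which are copies, are jointly algebraically independent over any invertible rational background signal; see Theorem 2. Almost every trajectory is regular; see Proposition 1.
3. One unknown rational mixture of such epidemics determines each epidemic on which it depends, up to copies. This holds among nonredundant explanations that are regular or of no larger dimension; see Theorem 3.

### B. Paper Outline

Section II gives the model and the problems. Section III analyzes the dynamics near the healthy states. Section IV proves observability, Section V algebraic independence, and Section VI identifiability. Section VII concludes.

### C. Notation

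We write $[n]=\{1,\dots,n\}$, $S=\operatorname{diag}(s)$, and $\rho(\cdot)$ for the spectral radius. Polynomials and rational functions are taken over $\mathbb C$, and "dense", "closure" and "generic point" refer to the Zariski topology. A *prime* is an irreducible polynomial up to a scalar, and $v_P$ is the order of vanishing along the prime $P$. The symbol $O(x^j)$ denotes terms of order at least $j$ in $x$. The algebraic closure of a field $E$ is $\overline E$.

## II. Background

### A. System Model

There are $n\ge1$ nodes and $m\ge 1$ viruses, with infection rates $\beta_{ij}^k$, healing rates $\gamma_i^k$ and sampling parameter $h>0$. Put
$$b_{ij}^k=h\beta_{ij}^k,\quad d_i^k=1-h\gamma_i^k,\quad B^k=(b_{ij}^k),\quad D^k=\operatorname{diag}(d_i^k).$$
The model of [1] for the susceptible levels $s$ and the infection levels $x=(x^1,\dots,x^m)$ is
$$s_i[t+1]=s_i[t]\big(1-F_i(x[t])\big),\qquad x^k[t+1]=M^k(s[t])\,x^k[t],\tag{1}$$
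where $F_i(x)=\sum_k(B^kx^k)_i$ and $M^k(s)=D^k+SB^k$. We write (1) as $z[t+1]=\Phi(z[t])$, where $z=(s,x)$ has dimension $N=n(m+1)$. Let $M(s)$ and $D$ be the block diagonal matrices with blocks $M^k(s)$ and $D^k$. The healthy states $(s,0)$ are fixed, and $\Phi(0,x)=(0,Dx)$.

**Assumption 1.** $\beta_{ij}^k\ge0$ and $0<h\gamma_i^k<1$ for all $i,j,k$.

**Assumption 2.** Each $B^k$ is irreducible, and all its principal minors are nonzero.

**Assumption 3.** At some node, which we call node 1, the $m$ ratios $b_{11}^k/d_1^k$ are pairwise distinct.

We call such a model *nondegenerate*. All models below are nondegenerate unless stated otherwise. On strongly connected layers with self-loops, Assumptions 2 and 3 hold for almost all rates. An *epidemic* is a trajectory of such a model.

**Definition 1.** An epidemic is *regular* if no nonzero polynomial vanishes at all the points $z[t]$.

**Definition 2.** An *isomorphism* $\Lambda$ relabels the nodes and viruses and multiplies all levels at each node $j$ by some $\mu_j>0$. It carries (1) to the model with relabeled rates $\beta^k_{ij}/\mu_j$ and $\gamma_i^k$. An epidemic $\tilde z$ of $\tilde\Phi$ is a *copy* of $z$ if there are an isomorphism with $\Lambda\Phi=\tilde\Phi\Lambda$ and integers $a,b\ge0$ such that $\tilde z[t+a]=\Lambda z[t+b]$ for all $t\ge0$.

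**Definition 3.** A *background* is a vector sequence with $w[t+1]=G_+(w[t])$ and $w[t]=G_-(w[t+1])$, where $G_\pm$ are rational maps defined along the sequence.

Polynomial trends, exponentials, sinusoids and periodic sequences are all coordinates of backgrounds. Two backgrounds together form a background.

An *observed system* consists of epidemics $z^{(1)},\dots,z^{(\nu)}$, each with its own model, a background $w$, and a scalar output
$$y[t]=g\big(w[t],z^{(1)}[t],\dots,z^{(\nu)}[t]\big),\qquad t=0,\tau,2\tau,\dots\tag{2}$$
Here $\tau\ge1$ is the reporting period, and $g$ is rational and defined at these points. For example, $z^{(1)}$ may describe influenza strains and $z^{(2)}$ variants of SARS-CoV-2.

The *dimension* of the system is the sum of the dimensions of its epidemics. The system is *nonredundant* if no two of its epidemics are copies and, at every reporting time, $g(w[t],\cdot)$ depends on each epidemic.

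### B. Preliminaries

Let $R=\mathbb C[z]$, $K=\mathbb C(z)$ and $J=\det(\partial\Phi/\partial z)$. Let $\sigma$ denote pullback by $\Phi$, acting on functions and on differential forms.

A *difference field* will mean a finitely generated extension $\mathbb F$ of $\mathbb C$ with an endomorphism $\theta$ fixing $\mathbb C$. A subfield $E\supset\mathbb C$ is *stable* if $\theta E\subset E$.

For a given period $\tau$, a *generic solution* of $\Phi$ is a tuple $z\in\mathbb F^N$ with algebraically independent entries and $\theta z=\Phi^\tau(z)$. Generic solutions $z,\tilde z$ of $\Phi,\tilde\Phi$ are *equivalent* if $\tilde\Phi^a(\tilde z)=\Lambda\Phi^b(z)$ for some $\Lambda,a,b$ as in Definition 2.

**Lemma 1** ([12], Proposition 1.5 and the discussion after Theorem 1.4). *Let $\phi$ be a dominant rational self-map of $\mathbb C^N$ whose generic fiber has more than one point. Suppose that $\phi$ has no dominant equivariant rational map onto a rational dynamical system of dimension strictly between $0$ and $N$. Let $z\in\mathbb F^N$ have algebraically independent entries and satisfy $\theta z=\phi(z)$. Then, for every stable $E\subset\mathbb F$, the transcendence degrees of $z$ over $E$ and over $\overline E\cap\overline{\mathbb C(z)}$ are equal.*

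The next lemma passes from trajectories to difference fields.

**Lemma 2.** *Stack finitely many epidemics, backgrounds and trajectories of rational maps into a sequence $\zeta[t]$. The closure of $\{\zeta[t]:t\in\tau\mathbb Z,\ t\ge T\}$ is the same for all large $T$. For each of its irreducible components $Z$, the time shift by some multiple of $\tau$ makes $\mathbb C(Z)$ a difference field. In this field:*

1. *each regular epidemic gives a generic solution, with that multiple as its period;*
2. *the backgrounds generate a field $E$ with $\theta E=E$;*
3. *epidemics that give equivalent solutions are copies.*

*Proof.* The closures decrease, so they stabilize, and the sampled points are dense in each component. The shift by $\tau$ maps the closure densely into itself, so it permutes the components. It does so cyclically, since a tail of the sequence stays in one cycle. A power of the shift therefore maps $Z$ dominantly to itself.

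A regular epidemic is dense along some residue class modulo $\tau$. The map $\Phi$ is dominant, since $J(0)=\det D\neq0$. Hence the epidemic is dense along every residue class, and every component dominates its state space. This proves 1).

The recursions of Definition 3 hold on a dense subset of $Z$, which gives 2). For 3), evaluate the equivalence at one sampled point of $Z$ and iterate. ∎

### C. Problem Formulation

1. Which scalar outputs make (1) observable when susceptible individuals remain?
2. Which algebraic relations can hold among epidemics and backgrounds?
3. What does (2) determine when the models, states, background and $g$ are all unknown?

## III. Healthy State Analysis

We work with complex states. Put $\chi^k(\lambda,s)=\det(\lambda I-M^k(s))$. Let $p_k$ be the healthy state with $s_1=-d_1^k/b_{11}^k$ and $s_j=0$ for $j\ne1$.

When only $s_1$ is nonzero, $M(s)$ is triangular. By Assumption 3, zero is therefore a simple eigenvalue of $M$ at $p_k$, and it belongs to the block $M^k$.

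**Lemma 3.**

1. *The polynomials $\det M^k(s)$, $\chi^k(\lambda,s)$ and $\det(\lambda I-SB^k)$ are irreducible. The first two are different primes for different $k$.*
2. *There is $c>0$ with $\rho(M(s))\ge c\|s\|$ for all large $s\in\mathbb C^n$.*
3. *The $nm$ eigenvalues of $M(s)$ in $\overline{\mathbb C(s)}$ are multiplicatively independent.*

*Proof.* 1) Let $A$ be nonnegative and irreducible, with positive diagonal. The polynomial $\det(I+SA)$ has degree one in each $s_i$, so a factorization splits the variables into two nonempty groups. Setting either group to zero identifies the factors with the determinants of the corresponding principal blocks. At $s=-\mathbf 1/\rho(A)$ the full determinant vanishes, while by the Perron–Frobenius theorem neither block determinant does. Hence $\det(I+SA)$ is irreducible.

Taking $A=(D^k)^{-1}B^k$ handles $\det M^k$. Taking $A=B^k$, changing the sign of $s$ and homogenizing handles $\det(\lambda I-SB^k)$. The latter is the top-degree part of $\chi^k$, so $\chi^k$ is irreducible too. The points $p_k$ distinguish the values of $k$.

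2\) We argue as in [13]. If $s\ne0$ has support $U$, the principal minors of $SB^k$ of size $|U|$ sum to $\det(B^k_{UU})\prod_{i\in U}s_i\ne0$. Thus $\rho(SB^k)>0$, and compactness of the unit sphere gives the bound.

3\) Extend the valuation of the prime $\det M^k$ to the splitting field of $\prod_l\chi^l$. Zero is a simple eigenvalue at a generic point of $\{\det M^k=0\}$. So exactly one eigenvalue has positive value, and the others have value zero. By Galois conjugation, it can be any chosen root of $\chi^k$. That root therefore has exponent zero in every multiplicative relation. ∎

**Lemma 4.**

1. *$J$ is irreducible.*
2. *The generic fiber of $\Phi$ has more than one point. For each prime $P$, the closure of $\Phi(\{P=0\})$ is a hypersurface $\{\Phi_*P=0\}$.*
3. *The primes $\Phi_*^tJ$, $t\ge0$, form an infinite set.*
4. *The part of $\sigma J-J$ that is linear in $x$ involves every block $x^k$.*

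*Proof.* 1) The function $\sigma(s_i+\sum_kx_i^k)=s_i+\sum_kd_i^kx_i^k$ is linear, so row operations give $\deg J\le nm$. Also, $J(s,0)=\prod_k\det M^k(s)$ has degree $nm$.

Set the coordinates of all nodes other than node 1 to zero, and put $\eta_k=d_1^k+b_{11}^ks_1$. The Jacobian matrix becomes block triangular, and
$$J=J_1\prod_{j\ne1}\Big((1-F_j)\prod_kd_j^k\Big),\qquad J_1=\Big(1-\sum_k\frac{b_{11}^kd_1^kx_1^k}{\eta_k}\Big)\prod_k\eta_k .\tag{3}$$
The polynomial $J_1$ is affine in the $x_1^k$, with coprime coefficients by Assumption 3. It is therefore irreducible, and it divides the restriction of some prime factor $P$ of $J$. Then $P$ vanishes at every $p_k$, so every $\det M^k$ divides $P(s,0)$. Thus $\deg P\ge nm$, and $P=J$.

2\) Fix $k$, and let $\Pi$ be the invariant plane on which only $s_1$ and $x_1^k$ may be nonzero. Near $p_k$ we have $\Phi^{-1}(\Pi)=\Pi$. Indeed, $\Phi(z)\in\Pi$ forces first $s_j=0$ for $j\neq1$, then $x_j^l=0$ for $j\ne 1$ and all $l$, and then $x_1^l=0$ for $l\ne k$.

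In the coordinates $\eta=\eta_k$ and $\xi=b_{11}^kd_1^kx_1^k$, the map on $\Pi$ is
$$(\eta,\xi)\mapsto\big(\eta+\xi-\eta\xi/d_1^k,\ \eta\xi\big).\tag{4}$$
Hence $p_k$ is isolated in its fiber, and the germ of $\Phi$ at $p_k$ is finite. As $J(p_k)=0$, its local degree exceeds one, and the irreducible hypersurface $\{J=0\}$ is not contracted. At a generic point of any other hypersurface, $\Phi$ is a local isomorphism.

3\) Let $C_t$ be the image under $\Phi^t$ of the germ of $\{J=0\}$ at $p_k$. It is a hypersurface germ, and $C_t\cap\Pi=\Phi^t(C_0\cap\Pi)$. By (3), $J$ restricted to $\Pi$ is $\eta-\xi$ times a unit near $p_k$. Iterating (4) from $(u,u)$ shows that, for $t\ge1$, the curve $C_t\cap\Pi$ is
$$\big(2u+O(u^2),\ 2^{t-1}u^{t+1}+O(u^{t+2})\big).$$
These curves are distinct, so the germs $C_t$ are distinct. Finitely many hypersurfaces have only finitely many branches at $p_k$, and so cannot contain them all.

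4\) By (3) and (4), $\partial_\xi(\sigma J-J)$ at $p_k$ is twice the value of that unit. ∎

We call a prime *preperiodic* if its orbit under $\Phi_*$ is finite. Lemma 4 has two consequences.

- **(P1)** For every prime $Q$ we have $v_Q\circ\sigma=e\,v_{\Phi_*Q}$ with $e\ge1$, and $e=1$ unless $Q$ divides the Jacobian. In particular, $\sigma$ preserves coprimality.
- **(P2)** No prime factor of the Jacobian is preperiodic.

Both also hold for a *product* $\Phi_1\times\dots\times\Phi_\nu$ of models, whose Jacobian is the product of their Jacobians.

**Lemma 5.** *For a model or a product of models, let $\omega\ne0$ be a polynomial $p$-form with $\sigma^\tau\omega=c\,\omega$ for a constant $c$. Then $p=0$ and $\omega$ is constant.*

*Proof.* We have $c\ne0$, so $\sigma$ is diagonalizable on the span of $\omega,\dots,\sigma^{\tau-1}\omega$. We may therefore take $\tau=1$.

Grade forms by their order in $x$, counting each $dx_i^k$ as order one. The lowest part of $\omega$, say of order $j$, is an eigenform of $(s,x)\mapsto(s,M(s)x)$. Its terms with the fewest factors $ds_i$ show that, for generic $s$, the number $c$ is a product of $j$ eigenvalues of $M(s)$. All these eigenvalues tend to infinity along a generic ray, because the $B^k$ are invertible. Hence $j=0$ and $c=1$.

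Now grade by order in $s$, counting each $ds_i$ as order one. The lowest part is invariant under $s_i\mapsto s_i(1-F_i)$, $x\mapsto Dx$. Take a nonzero term $f(x)s^\alpha ds_U\wedge dx_V$ of this part with the most factors $ds_i$. Invariance gives
$$f(x)=d_V\,f(Dx)\prod_i(1-F_i)^{\alpha_i}\prod_{i\in U}(1-F_i),$$
where $d_V$ is the product of the entries of $D$ indexed by $V$. Comparing degrees gives $\alpha=0$ and $U=\emptyset$. Since $0<d_i^k<1$, it follows that $V=\emptyset$ and $f$ is constant.

Thus $p=0$ and $\omega(0)\ne0$. Applying this conclusion to the invariant function $\omega-\omega(0)$ shows that it is zero. ∎

**Proposition 1.** *Almost every initial state gives a regular epidemic. Moreover, let $\bar x$ be any seeding pattern with $\bar x^k\ne0$ for all $k$. Then $(s,\varepsilon\bar x)$ gives a regular epidemic for almost every $(s,\varepsilon)$.*

The first statement is an instance of a general principle from [14].

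*Proof.* By (P1) and Lemma 5, every $\sigma$-invariant rational function is constant. Let $f_1,\dots,f_q$ be the monomials of degree at most $e$. The spaces
$$\Big\{c\in K^q:\sum_lc_l\,\sigma^tf_l=0\text{ for all }t\ge T\Big\}$$
increase with $T$ to a $\sigma$-stable space. Its reduced echelon basis is $\sigma$-invariant, hence constant. As the $f_l$ are linearly independent, the space is zero, and the matrix $(\sigma^tf_l)$ has rank $q$. So the states whose orbits lie on a hypersurface of degree at most $e$ form a proper, forward invariant algebraic set $X_e$. This proves the first statement.

For the second, it suffices to show that no $X_e$ contains all the points $(s,\varepsilon\bar x)$. Otherwise some $P\neq0$ vanishes on all their orbits. The part $P_0$ of $P$ of lowest order in $x$ then satisfies $P_0(s,M(s)^t\bar x)=0$ for all $t$.

By Lemma 3(1) and Galois conjugation, $\bar x$ has a nonzero component along every eigenvector of $M(s)$. By Lemma 3(3), distinct monomials in these components produce distinct exponentials in $t$. Hence $P_0=0$, a contradiction. ∎

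## IV. State Observation Model

**Theorem 1.** *Consider (1) under Assumptions 1–3. Let $g$ be any nonconstant rational function of the state, and let $\tau\ge1$. Then*
$$g,\quad g\circ\Phi^\tau,\quad\dots,\quad g\circ\Phi^{(N-1)\tau}$$
*are algebraically independent. In particular, $N$ consecutive reports are local coordinates at every state outside a hypersurface.*

*Proof.* Put $\theta=\sigma^\tau$ and $L=\mathbb C(g,\theta g,\dots)$. Let $f_1,\dots,f_p$ be a transcendence basis of $L$, so $p\ge1$. Once one shift of $g$ is algebraic over the earlier ones, so are all later shifts. It therefore suffices to prove $p=N$.

Write $df_1\wedge\dots\wedge df_p=H\omega$, where $H\in K$ and $\omega$ has coprime polynomial coefficients. Let $W$ be the $K$-span of the $df_i$. It consists of the rational 1-forms $\alpha$ with $\alpha\wedge\omega=0$, and $\theta W\subset W$.

Call a prime $P$ *vertical* if $v_P$ is nontrivial on $L$. If $P$ is not vertical, the $f_i$ restrict to algebraically independent functions on $\{P=0\}$, and so $v_P(H)=0$.

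*Step 1: a forward image of $J$ is vertical.* We have $\theta(H\omega)=uH\omega$ for some nonzero $u\in L$. Hence
$$\theta\omega=G\omega,\qquad G=uH/\theta H,$$
and $G$ is a polynomial by coprimality.

The coefficient vector of $\theta\omega$ is a $p$-th compound matrix of $\partial\Phi^\tau/\partial z$ applied to the coefficients of $\omega$ composed with $\Phi^\tau$. The composed coefficients are coprime by (P1). Multiplying by the matrix of complementary minors, and using Laplace's expansion, shows that $G$ divides the Jacobian $\prod_{j<\tau}\sigma^jJ$.

By Lemma 5, $G$ is not constant. So some prime $Q$ divides both $G$ and $\sigma^jJ$, for some $j<\tau$. Put $V=\Phi_*^\tau Q=\Phi_*^{\tau-j}J$.

Suppose that $V$ is not vertical. By (P1), $v_Q$ is trivial on $\theta L$, hence on its algebraic extension $L$. Then $v_Q(u)=v_Q(H)=0$. Also $v_Q(\theta H)=0$, because $v_V(H)=0$. This contradicts $Q\mid G$.

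So $V$ is vertical. For every $t\ge0$, each prime factor of $\sigma^{j+\tau t}J$ is sent to $V$ by a power of $\Phi_*^\tau$, and is therefore vertical too.

*Step 2: an explicit element of $W$.* We use Darboux's classical argument [15]. If $P$ is vertical, choose $f\in L$ with $v_P(f)\ne0$. From $(df/f)\wedge\omega=0$ we see that $(dP/P)\wedge\omega$ has no pole. It is thus a polynomial form whose coefficients have smaller degree than the largest degree in $\omega$.

The forms $d\log(\sigma^{j+\tau t}J)\wedge\omega$ therefore lie in a finite-dimensional complex vector space. Hence there is a finite sum
$$Y=\sum_te_t\log\sigma^{j+\tau t}J,$$
with constants $e_t$ not all zero, such that $dY\in W$. The function $Y$ is holomorphic near the fixed point $0$.

*Step 3: the shifts of $Y$ have full rank.* Write $\log\sigma J-\log J=\ell_0(s)x+O(x^2)$. The row vector $\ell_0$ is rational in $s$, and it is nonzero on each block by Lemma 4(4). Then
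$$\theta^t(\theta Y-Y)=\ell(s)M(s)^{\tau t}x+O(x^2),\qquad \ell=\ell_0\,\pi(M),\tag{5}$$
where $\pi(\lambda)=\lambda^j(1+\lambda+\dots+\lambda^{\tau-1})\sum_te_t\lambda^{\tau t}$ is nonzero.

No eigenvalue of $M(s)$ is constant, so $\pi(M)$ is invertible and $\ell$ is nonzero on each block. By Galois conjugation, $\ell$ annihilates no eigenvector. Consequently
$$\ell M^{\tau t}x=\sum_{l=1}^{nm}c_l\lambda_l^{\tau t},$$
where the $c_l$ are linear coordinates for $x$ over $\overline{\mathbb C(s)}$. The $\lambda_l^\tau$ are distinct by Lemma 3(3).

The Hankel matrix of size $nm$ of this sequence is invertible. So the $\lambda_l$, and then the $c_l$, are algebraic over the field generated by the terms of the sequence. By Lemma 3(2), the map from $s$ to the characteristic polynomial of $M(s)$ has bounded, hence finite, fibers. Thus $s$, and then $x$, are algebraic over that field.

Therefore $N$ of the functions $\ell M^{\tau t}x$ have independent differentials. Replace $x$ by $\varepsilon x$ in (5), divide by $\varepsilon$, and let $\varepsilon\to0$. This shows that the corresponding $N$ functions on the left of (5) have independent differentials. These differentials lie in $W$, so $p=N$. ∎

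## V. Relations Between Epidemics

We first show that algebraic dependence becomes polynomial after a delay. We then classify the polynomial maps that arise.

**Proposition 2.** *Let $R$ and $K$ belong to a model or a product of models. Let $(\mathbb F,\theta)$ be a finite extension of $(K,\sigma^\tau)$.*

1. *$\theta^a\mathbb F\subset K$ for all large $a$.*
2. *If $A\subset\mathbb F$ is a finitely generated $\mathbb C$-algebra with $\theta A\subset A$, then $\theta^aA\subset R$ for all large $a$.*

*Proof.* Call a set of primes *closed* if, together with $P$, it contains every prime factor of $\theta P$. We claim that a finite closed set is empty.

By (P1), the sets of prime factors of the $\theta P$ are nonempty and pairwise disjoint. So they are singletons, and $\Phi_*^\tau$ permutes the set. By (P2) and (P1), all multiplicities equal one. Each member is then an eigenfunction of a power of $\sigma$, which Lemma 5 excludes.

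1\) The composita $K\cdot\theta^a\mathbb F$ decrease to a field $E$ with $E=K\cdot\theta E$. If $E=K(f)$, then also $E=K(\theta f)$. The minimal polynomial of $\theta f$ is therefore obtained by applying $\theta$ to that of $f$. In other words, the branched covering of the state space defined by $E$ is generically isomorphic to its pullback by $\Phi^\tau$.

Thus the local monodromy around a prime $Q$ is conjugate to the $e$-th power of the local monodromy around $\Phi_*^\tau Q$. Here $e$ is the multiplicity given by (P1) for $\Phi^\tau$.

Let $\mathcal B$ be the finite set of primes with nontrivial local monodromy. It is invariant under $\Phi_*^\tau$, so its members are preperiodic. If $P\in\mathcal B$ and $Q\mid\theta P$, then $Q$ is preperiodic. By (P2) we get $e=1$, and so $Q\in\mathcal B$. Hence $\mathcal B$ is closed, and therefore empty.

The fundamental group of a hypersurface complement in affine space is generated by loops around its components. The covering is thus trivial. It is also connected, so $E=K$.

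2\) By 1), $\theta^aA\subset R[1/H]$ for some polynomial $H$. Let $P/Q\in\theta^aA$ be in lowest terms. By (P1), so is $\theta^tP/\theta^tQ$. The prime factors of all the $\theta^tQ$ therefore divide $H$. They form a finite closed set, so $Q$ is constant. ∎

**Proposition 3.** *Let $\Phi,\tilde\Phi$ be models of the same dimension. Let $\psi,\tilde\psi$ be polynomial maps such that, for some $c\ge0$,*
$$\psi\Phi^\tau=\tilde\Phi^\tau\psi,\quad \tilde\psi\tilde\Phi^\tau=\Phi^\tau\tilde\psi,\quad\tilde\psi\psi=\Phi^c,\quad\psi\tilde\psi=\tilde\Phi^c.\tag{6}$$
*Then $\psi=\Lambda\Phi^b$ for some $b\geq0$ and some isomorphism with $\Lambda\Phi=\tilde\Phi\Lambda$.*

*Proof. Step 1: $\psi$ maps $\{s=0\}$ into $\{\tilde s=0\}$.* Suppose first that $nm\ge\tilde n\tilde m$. The maps $\psi_t(x)=\tilde\Phi^t\psi(0,x)$ are injective by (6). Let $U$ be the set of $i$ with $\tilde s_i\circ\psi_0\not\equiv0$. For $i\in U$ and $j\ge1$,
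$$\tilde s_i\circ\psi_0(D^{j\tau}x)=\tilde s_i\circ\psi_0(x)\prod_{t<j\tau}\big(1-\tilde F_i\circ\psi_t(x)\big).\tag{7}$$
Comparing degrees shows that each $\tilde F_i\circ\psi_t$ is a constant $c_{it}$. So $\psi_t$ maps into the affine space
$$A_t=\{\tilde s_i=0\ (i\notin U),\ \ \tilde F_i=c_{it}\ (i\in U)\},$$
which has dimension $\tilde n\tilde m$. Injectivity gives $nm=\tilde n\tilde m$, hence $n=\tilde n$ and $m=\tilde m$. It also shows that the image is dense in $A_t$.

For $i\in U$, the function $\tilde F_i\circ\tilde\Phi$ is then constant on $A_t$. Its coefficient of the free coordinate $\tilde s_i$ is $\sum_k\tilde b_{ii}^k(\tilde B^k\tilde x^k)_i$, which must vanish on $A_t$. Evaluate it at a point with $(\tilde B^k\tilde x^k)_l=c_{lt}/m$ for all $l\in U$ and all $k$. This gives $c_{it}=0$.

By (7), $\tilde s_i\circ\psi_0$ is invariant under $D^\tau$, so it is constant. This contradicts density in $A_0$. Hence $U=\emptyset$.

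If $nm\le\tilde n\tilde m$, the same argument applies to $\tilde\psi$. Equality therefore always holds, and the conclusion applies to both maps. Finally, $\psi(0)$ lies in $\{\tilde s=0\}$ and is fixed by $\tilde\Phi^\tau$, so $\psi(0)=0$. Likewise $\tilde\psi(0)=0$.

*Step 2: reduction to $\tau=1$.* On jets of any fixed order at the origin, $\sigma$ and $\tilde\sigma$ have positive eigenvalues. Hermite interpolation of $\lambda^{1/\tau}$ gives one polynomial that expresses each of them in terms of its $\tau$-th power. Hence $\psi\Phi=\tilde\Phi\psi$, and likewise for $\tilde\psi$.

*Step 3: healthy states.* All fixed points near the origin are healthy, so
$$\psi(s,x)=\big(\varphi(s)+\ell(s)x,\ T(s)x\big)+O(x^2),$$
and similarly for $\tilde\psi$. We have
$$\tilde\varphi\circ\varphi=\mathrm{id},\qquad TM=\tilde M(\varphi)\,T,\qquad \tilde T(\varphi)\,T=M^c.$$
Thus $M(s)$ and $\tilde M(\varphi(s))$ have the same characteristic polynomial. By Lemma 3(2), $\varphi$ grows at most linearly, so it is linear. The top-degree parts of the determinants show that $\prod_i\varphi_i$ is proportional to $\prod_is_i$. After relabeling the nodes, $\varphi_i=\mu_is_i$ with $\mu_i\in\mathbb C\setminus\{0\}$.

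Rescale the second model so that $\varphi=\mathrm{id}$. Its infection matrices become $\hat B^k=\tilde B^k\operatorname{diag}(\mu)$. By Lemma 3(1), we can relabel the viruses so that corresponding blocks have the same characteristic polynomial. These polynomials are pairwise coprime, so $T$ is block diagonal.

*Step 4: the rates agree.* Fix a block and drop the index $k$. Since $\det M$ is irreducible, $\det T$ is a constant times a power of it.

Suppose that the power is positive. At a generic point of $\{\det M=0\}$ we have $0\ne\ker T\subset\ker M^c=\ker M$, and the last space is a line. So $T\operatorname{adj}M$ vanishes there, and $TM^{-1}$ is polynomial. Repeating this gives $T=T_0M^{b}$, where $\det T_0$ is a nonzero constant and
$$T_0(D+SB)=(\tilde D+S\hat B)T_0.\tag{8}$$

Let $T_0$ have degree $p$ in $s$. The kernel of its top-degree part is invariant under $SB$, whose characteristic polynomial is irreducible over $\mathbb C(s)$. That kernel is therefore zero. Hence $\det T_0$ has degree $np$, and so $p=0$.

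Comparing the coefficients of each $s_i$ in (8) gives $T_0=\operatorname{diag}(\alpha_i)$ and $\hat BT_0=T_0B$. The constant terms give $\tilde D=D$.

The terms linear in $x$ in the $s_i$-component of $\psi\Phi=\tilde\Phi\psi$ give, on this block,
$$\ell_i(s)(M-I)x=s_i(Bx-\hat BTx)_i .$$
Take $x=\mathbf 1$ and $s_j=(1-d_j)/(B\mathbf 1)_j$ for all $j$. Then $Mx=x$, and we obtain $\alpha_i=1$.

Thus $\hat B=B$, and the diagonal entries show that $\mu_i>0$. The two models are isomorphic, and we identify them from now on. In block $k$ we have $T^k=(M^k)^{b_k}$.

*Step 5: the delays $b_k$ agree.* Write $\psi(0,x)=(0,X(x))$. Let $f(x)$ be the derivative of the $s_1$-component of $\psi$ with respect to $s_1$ at $(0,x)$, so that $f(0)=1$. Differentiating $\psi\Phi=\Phi\psi$ gives
$$f(Dx)\big(1-F_1(x)\big)=f(x)\big(1-F_1(X(x))\big).$$
Comparing degrees shows that $F_1\circ X$ is linear. It therefore equals $F_1(T(0)x)$.

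Count on both sides the prime factors of the form $1-F_1(D^jx)$, $j\in\mathbb Z$. The polynomials $f(x)$ and $f(Dx)$ have equally many. Hence $F_1(T(0)x)=F_1(D^jx)$ for some $j$. The coefficient of $x_1^k$ gives $b_k=j$ for every $k$. Call this common value $b$.

*Step 6: higher orders.* Put $(\delta_s,\delta_x)=\psi-\Phi^b$. Suppose that $\delta_s=O(x^p)$ and $\delta_x=O(x^{p+1})$, as holds for $p=1$. Since both maps commute with $\Phi$,
$$\delta_s\circ\Phi=\delta_s+O(x^{p+1}).$$
The part of $\delta_s$ of order $p$ is invariant under $x\mapsto M(s)x$. This map is a contraction for small $s$, so that part vanishes. It follows that
$$\delta_x\circ\Phi=M(s)\delta_x+O(x^{p+2}).$$
If $\delta_x$ had a nonzero part of order $p+1$, then for generic $s$ some eigenvalue of $M(s)$ would be a product of $p+1\ge2$ eigenvalues. This fails far out on a generic ray, where all eigenvalues grow linearly. By induction on $p$, we conclude that $\psi=\Phi^b$. ∎

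**Proposition 4.** *Let $(\mathbb F,\theta)$ be a difference field and $E$ a stable subfield.*

1. *A generic solution is either algebraic over $E$ or algebraically independent over $E$.*
2. *If $\theta E=E$, then pairwise inequivalent generic solutions $z^{(1)},\dots,z^{(\nu)}$ with a common period are jointly algebraically independent over $E$.*

*Proof.* 1) Let $z$ be the solution, and put $K=\mathbb C(z)$. Theorem 1 and Lemma 4(2) verify the hypotheses of Lemma 1 for $\Phi^\tau$.

Let $V$ be the smallest variety over $\overline E$ containing $z$, and let $E_0\supset\mathbb C$ be its smallest field of definition. The field $E_0$ is finitely generated, and Lemma 1 gives $E_0\subset\overline E\cap\overline K$.

Extend $\theta$ to $\overline{\mathbb F}$, so that $\theta\overline E=\overline E$. Applying $\theta$ to the equations of $V$ gives the smallest variety over $\overline E$ containing $\theta z$. This is the closure of $\Phi^\tau(V)$, which is defined over $E_0$. Hence $\theta E_0\subset E_0$. Proposition 2(1), applied to $KE_0$, gives $\theta^aE_0\subset K$ for large $a$.

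If $E_0=\mathbb C$, then $V$ is the whole space, and $z$ is independent over $E$. Otherwise $E_0$ contains a nonconstant element of $K$ and all its shifts. By Theorem 1, $z$ is then algebraic over $E$.

2\) First let $E=\mathbb C$. Suppose that the claim fails, and take a minimal dependent family, so that $\nu\ge2$. By 1), each member is algebraic over the others, and the others are independent. In particular, all members have the same dimension.

By Proposition 2(2), for large $a$ each $\theta^az^{(j)}$ is a polynomial in the other members. With $u=(z^{(2)},\dots,z^{(\nu-1)})$, write
$$\theta^az^{(\nu)}=\psi(z^{(1)},u),\qquad\theta^az^{(1)}=\tilde\psi(z^{(\nu)},u).$$
Applying $\theta$ shows that both maps intertwine the dynamics over one period. Applying $\theta^a$ gives
$$\tilde\psi\big(\psi(z^{(1)},u),\theta^au\big)=\theta^{2a}z^{(1)},$$
together with the symmetric identity. These are polynomial identities in independent variables.

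Substituting any fixed point for $u$ yields (6) with $c=2a\tau$. Hence $\psi(\cdot,u)=\Lambda\Phi_1^b$, where $\Lambda$ and $b$ may depend on $u$. If $\nu=2$, the two solutions are equivalent, a contradiction.

If $\nu\ge3$, we obtain $\psi(0,u)=0$ for every fixed point $u$. The same argument with $z^{(2)}$ in place of $z^{(1)}$ gives
$$\psi(0,z^{(2)},0,\dots,0)=\Lambda'\Phi_2^{b'}(z^{(2)}).$$
This is nonzero at the fixed point $z^{(2)}=(\mathbf 1,0)$, again a contradiction.

Now let $E$ be any field with $\theta E=E$. For a stable field $L$, put $\delta(L)=[L:\theta L]$. This number is unchanged by finite stable extensions.

It is also monotone. Indeed, given stable fields $L\subset L'$, we may replace $L$ by its algebraic closure within $L'$. Then $\theta L'$ is a regular extension of $\theta L$, so it is linearly disjoint from the algebraic extension $L$. This gives $\delta(L')\ge\delta(L)$.

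Put $\delta_j=\delta(\mathbb C(z^{(j)}))$, which exceeds one by Lemma 4(2). Suppose that $j$ is the first index for which $z^{(j)}$ is not independent over $E(z^{(1)},\dots,z^{(j-1)})$. By 1), it is algebraic over that field. Using $\theta E=E$ and the independence over $\mathbb C$, we get
$$\delta_1\cdots\delta_{j-1}=\delta\big(E(z^{(1)},\dots,z^{(j)})\big)\ge\delta\big(\mathbb C(z^{(1)},\dots,z^{(j)})\big)=\delta_1\cdots\delta_j,$$
which is impossible. ∎

**Theorem 2.** *Let $z^{(1)},\dots,z^{(\nu)}$ be regular trajectories of models satisfying Assumptions 1–3, with arbitrary numbers of nodes and viruses. Suppose that no two are copies. Let $w$ be a background and $\tau\geq 1$. If a polynomial $P$ satisfies*
$$P\big(w[t],z^{(1)}[t],\dots,z^{(\nu)}[t]\big)=0\qquad\text{for }t=0,\tau,2\tau,\dots,$$
*then $P(w[t],\cdot)$ is the zero polynomial for all large such $t$. In particular, if there is no background, then $P=0$.*

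*Proof.* Take any component $Z$ from Lemma 2. By Proposition 4(2), the epidemics are algebraically independent over the background field in $\mathbb C(Z)$. The coefficients of $P$, viewed as polynomials in $w$, therefore vanish on $Z$. The components contain all sufficiently late sampled points. ∎

Copies do satisfy polynomial relations, so the hypothesis on copies is necessary.

## VI. Identification From One Unknown Output

**Theorem 3.** *Consider a nonredundant observed system (2) of dimension $N_*$, whose models satisfy Assumptions 1–3 and whose epidemics are regular.*

1. *Suppose that the same reports are a rational function of a background and of a trajectory $\zeta$ of any rational map. Then $\zeta$ has at least $N_*$ coordinates.*
2. *Suppose that a second nonredundant observed system, with models satisfying Assumptions 1–3, gives the same reports. Assume either that its epidemics are regular, or that its dimension is at most $N_*$. Then it has the same number of epidemics and, after reordering, $\tilde z^{(j)}$ is a copy of $z^{(j)}$ for every $j$.*

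*Proof.* Apply Lemma 2 to all the sequences involved. Let $\mathbb F=\mathbb C(Z)$ for a component $Z$, and let $E$ be generated by the backgrounds. The $z^{(j)}$ are pairwise inequivalent, hence independent over $E$. The output is an element $y\in E(z^{(1)},\dots,z^{(\nu)})$ that depends on every $z^{(j)}$.

*Claim.* Suppose that, in some difference field extending $\mathbb F$, the element $y$ is also rational over $E$ in a second finite family of generic solutions. Then each $z^{(j)}$ is equivalent to a member of that family.

Suppose that this fails for $z^{(1)}$. Enlarge $\{z^{(2)},\dots,z^{(\nu)}\}$ by members of the second family to a maximal pairwise inequivalent set $\mathcal S$. For large $a$, the image under $\theta^a$ of each member of the second family is a polynomial in a member of $\mathcal S$. Hence $\theta^ay\in E(\mathcal S)$.

However, $\theta^ay$ still depends on $z^{(1)}$, because the maps $\Phi_j$ are dominant. By Proposition 4(2), $z^{(1)}$ is independent over $E(\mathcal S)$. This contradiction proves the claim.

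1\) Let $L$ be the algebraic closure of $E(y,\theta y,\dots)$ within $\mathbb F$. We show that each $z^{(j)}$ is algebraic over $L$. Otherwise it is independent over $L$, by Proposition 4(1).

Form the fraction field of $\mathbb F\otimes_L\mathbb F$. The two copies of $\theta\mathbb F$ in it are algebraically independent regular extensions of $\theta L$. They are therefore linearly disjoint, and $\theta$ extends to this field.

The solution $z^{(j)}$ in the first copy of $\mathbb F$ is independent over the whole second copy, so it is equivalent to no solution there. Yet $y\in L$ is rational over $E$ in the solutions of the second copy. This contradicts the claim.

The stable field $E(\zeta)$ contains $y$. Hence all the $z^{(j)}$ are algebraic over it, and its transcendence degree over $E$ is at least $N_*$.

2\) The $\tilde z^{(l)}$ give generic solutions. If they are regular, this follows from Lemma 2. If their total dimension is at most $N_*$, it follows from the transcendence bound just proved. Apply the claim in both directions. By Lemma 2(3) and nonredundancy, we obtain a bijection that matches copies. ∎

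We now return to the outputs used in [1].

**Corollary 1.** *Under Assumptions 1–3, let $z$ be regular, and let $g$ be a nonzero linear form in $x$, such as $\sum_kc_i^kx_i^k$ at a single node. Take a second model satisfying Assumptions 1–3, of dimension at most $N$, with any initial state and a nonzero output $\tilde g$ linear in $\tilde x$. Suppose that the reports agree. Then $\tilde n=n$, $\tilde m=m$, and some isomorphism satisfies*
$$\Lambda\Phi=\tilde\Phi\Lambda,\qquad\tilde g\circ\Lambda=g,\qquad\tilde z[t]=\Lambda z[t]\ \text{ for all large }t.$$

*Proof.* Theorem 3 gives $\tilde z[t+a]=\Lambda z[t+b]$. Since $z$ is dense along each residue class modulo $\tau$, we have $\tilde g\circ\Lambda\circ\Phi^b=g\circ\Phi^a$. The parts linear in $x$ have degrees $b$ and $a$ in $s$, because $SB^k$ is invertible over $\mathbb C(s)$. Thus $a=b$, and dominance of $\Phi$ gives $\tilde g\circ\Lambda=g$. ∎

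**Remark 1.** Without backgrounds, finitely many reports suffice. Fix $\tau$ and bound the dimensions and the degrees of the outputs. After clearing denominators, agreement of each report is a polynomial equation in the rates, initial states and output coefficients. As in [16], Hilbert's basis theorem shows that finitely many of these equations imply all of them.

**Remark 2.** Theorem 1 can fail for degenerate models. If a proper set of nodes receives no infection from outside, its outputs ignore the other nodes. If rows $i$ and $j$ coincide in every $B^k$, then $s_i/s_j$ is constant in time. If $n=1$ and two ratios in Assumption 3 coincide, the ratio of the two infection levels is a geometric sequence. Some restriction on the second system in Theorem 3(2) is also needed, since one can always add a virus that is never present.

**Remark 3.** A direct computation shows that the five-country, two-variant example of [1] satisfies Assumptions 1–3 for $0<h\le1$. It still does when the two healing rates in Germany are made equal, the case in which the observer design of [1] was found infeasible. In both cases, Corollary 1 applies to the symptom count of any single country, for almost every initial state.

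## VII. Conclusion

Regular trajectories of nondegenerate discrete-time multi-virus SIR models are algebraically independent unless two of them are copies. One exact rational measurement therefore determines every epidemic on which it depends, within the class of explanations in Theorem 3. This holds even when the measurement is unknown and varies with trends or seasons.

These are uniqueness results for noise-free data. They give no efficient algorithm and no bound on conditioning, and network reconstruction can be ill-conditioned even when all nodes are measured [4]. The proofs use the critical set of the discrete-time map, so the continuous-time model remains open, as does a description of the nonregular trajectories.
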